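# A Direct Proof of Conservative Inference for PAIR-CI under Cross-Validation and Multiple Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

PAIR-CI (Robinson and Lall, 2026) tests conditional independence with incomplete data by pooling cross-validated loss differences through Rubin's rules. Its guarantee rests on a bridge theorem whose proof extends the estimating-equation theory of Robins and Wang to trained learners. We give a short proof that invokes no theorem about cross-validation or imputation. We freeze the imputation parameter, move it with Le Cam's third lemma, and average over its posterior with Fatou's lemma. The argument recovers every conclusion, dispenses with several regularity assumptions, and proves the size bound for a fixed number of imputations, which was left open. The statement does need a correction. The original proof uses two conditions that are not among its listed hypotheses, one on centering and one on moments. We state both and show by example that the theorem is false if either is omitted.

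## 1 Introduction

A conditional independence (CI) test can be built by asking whether a candidate variable improves out-of-sample prediction. When the conditioning variables are incomplete, such a test faces two kinds of dependence: the folds share training data, and the imputed rows share an estimated parameter. Robinson and Lall (2026), henceforth RL, address both in the main theorem on their test, PAIR-CI. Their Theorem 4 states that the pooled loss difference is asymptotically normal, that Rubin's rules overstate its null variance by an explicit amount, and that the test is conservative as the number of imputations $M$ grows.

The main difficulty is that a completed dataset is not an i.i.d. sample. RL combine three theorems of Bayle et al. (2020) with two of Robins and Wang (2000), extending the latter to estimating functions that depend on trained learners. This route requires stochastic equicontinuity in the imputation parameter, which they verify in outline by bracketing.

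Proper imputation makes equicontinuity unnecessary. The parameter is drawn from an approximately normal posterior, so the law of the statistic is an integral over deterministic parameter values. At each value the rows are i.i.d., and pointwise convergence suffices to pass to the limit in the integral.

The paper contributes the following:

1. **A short proof.** Beyond basic probability, we use only local asymptotic normality and Le Cam's third lemma. RL's Assumption 2 (smooth imputation map, Lipschitz loss, split margins, smooth placebo law) and their learner-drift condition (N1) are not used.
2. **Validity at fixed $M$.** The size bound holds for every $M\ge2$, and without the placebo rate condition (N2).
3. **A corrected statement.** Under only the hypotheses RL list, the nominal 5% test can have limiting size above 20%. We isolate the two conditions their proof uses tacitly. The second is needed only for statements about exact moments.

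## 2 Background and Related Work

**Cross-validation.** Bayle et al. (2020) prove a central limit theorem centered at the *random* test error of the fitted models. Deterministic centering generally introduces a further variance term (Austern and Zhou, 2020; Lei, 2025, Section 4.2), and our first counterexample exploits this known effect. Lemma 4 is the standard conditioning argument for a fixed number of folds (Chernozhukov et al., 2018; Bayle et al., 2020, Theorem 3).

**Multiple imputation.** Robins and Wang (2000) derive the sandwich variance of imputation estimators and the bias of the variance estimator of Rubin (1987). Yu et al. (2026) treat chained equations, including the term contributed by parameter draws. Guan and Yang (2019) combine the Bernstein–von Mises approximation with Taylor expansions and a martingale representation. The symmetry between the candidate and its placebo, used in Lemma 6, is RL's idea.

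**Estimated parameters and contiguity.** Genest and Rémillard (2008) use Le Cam's third lemma for the parametric bootstrap. Andreou and Werker (2012) and Abadie and Imbens (2016) combine it with a discretized estimator to handle nonsmooth statistics, and Yang and Kim (2020) apply it to predictive mean matching. We follow this line, with integration over the posterior taking the place of discretization.

## 3 Method

**Problem setting.** The observations $O_i=(A_i,Y_i,Z_i)$, $i\le n$, are i.i.d. Here $Z$ is the response, $Y$ is the candidate, and $A=(X_{\rm obs},R)$ consists of the observed conditioning variables and their missingness pattern. Thus $O$ is RL's $(R,W_{\rm obs})$. The number of folds $K\ge2$ is fixed, and each fold has size $n/K$.

**Step 1: Multiple imputation.** Parameters $\psi_1,\dots,\psi_M$ are drawn independently from a posterior computed from $A_1,\dots,A_n$ alone, as in RL's per-query design. The completed values $\hat X_{im}\sim q_{\psi_m}(\cdot\mid A_i)$ are then drawn independently.

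The pair $(\hat X,R)$ determines $A$, and $\hat X$ is independent of $(Y,Z)$ given $A$. Hence $P_{Y\mid \hat X,R}=P_{Y\mid A}$ for every $\psi$, and the *internal null* $Z\perp Y\mid(\hat X,R)$ is equivalent to $Z\perp Y\mid A$.

**Step 2: Folds and placebos.** Each imputation is split at random into folds $F_{km}$, and each fold receives its own placebo column $U$. An *exact* placebo has entries drawn independently from $P_{Y\mid A_i}$. The placebo in use is assumed to be within total variation $\varepsilon_n\to0$ of an exact one, jointly with the data and imputations. The columns are drawn conditionally independently, so the whole run is within $KM\varepsilon_n$ of a run with exact placebos.

Write $W=(A,\hat X,Y,U,Z)$, and let $P_\psi$ be its law with parameter $\psi$ and an exact placebo. Let $W_{im}$ be row $i$ of imputation $m$, carrying the placebo of the fold in which it is held out.

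**Step 3: Loss comparison.** Let $S$ denote a training set together with the two learners' random seeds. One algorithm is fitted twice, giving $g^Y_S$ from the inputs $(\hat X,Y)$ and $g^U_S$ from $(\hat X,U)$. Set
$$h_n(W;S)=\ell\big(Z,g^U_S(\hat X,U)\big)-\ell\big(Z,g^Y_S(\hat X,Y)\big).$$
For $i\in F_{km}$, put $d_{im}=h_n(W_{im};S_{km})$, where $S_{km}$ is the training set for that fold.

**Step 4: Combined test statistic.** Let $\hat\mu_m=n^{-1}\sum_i d_{im}$ and $\mu_n=\mathbb E\hat\mu_m$. Let $\hat\mu$ and $B$ be the sample mean and sample variance of $\hat\mu_1,\dots,\hat\mu_M$. Let $n\bar W$ be the average of the $KM$ within-fold sample variances of the $d_{im}$. Define
$$T=\bar W+(1+1/M)B,\qquad t_{\rm CI}=\hat\mu/\sqrt T .$$
For $\alpha<1/2$, the test rejects when $t_{\rm CI}>t_{\alpha,\nu}$. The degrees of freedom are those of Barnard and Rubin (1999):
$$\frac1\nu=\frac{(1-\bar W/T)^2}{M-1}+\frac{T}{\nu_0\bar W},\qquad \nu_0=\frac{(n-K)(n-K+1)}{n-K+3}. \tag{1}$$

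## 4 Theoretical Foundations and Guarantees

Let $\psi^*$ be the limiting imputation parameter. Moments of a generic pair $(W,S)$ refer to $W\sim P_{\psi^*}$ and an independent i.i.d. training set from the same law. Define
$$r_n(S)=\int h_n(w;S)\,dP_{\psi^*}(w),\qquad \theta_n=\mathbb E\,r_n(S),\qquad \bar h_n(w)=\mathbb E\,h_n(w;S)-\theta_n .$$
The test error in imputation $m$ is $\rho_m=K^{-1}\sum_k r_n(S_{km})$.

**Assumptions.** We keep RL's labels and list only what we use.

- **(A1′) Common limit.** $\bar h_n\to h$ uniformly, and $\sigma^2=\operatorname{Var}h(W)>0$. Our $h$ is RL's $\bar h^*$.
- **(A2) Bounded loss.** $0\le\ell\le L$.
- **(A3) Proper imputation.** The family $P_\psi$ is differentiable in quadratic mean at the interior point $\psi^*$, with score $s=s(A,\hat X)$. The posterior law of $\sqrt n(\psi-\psi^*)$ is within total variation $o_P(1)$ of $\mathcal N(G_n,V)$. Here $V$ is positive definite and $G_n=n^{-1/2}\sum_iD(A_i)$, with $D$ centered and square integrable.
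- **(A4) Learner stability.** $\operatorname{Var}\big(h_n(W;S)-\bar h_n(W)\mid S\big)\to0$ in probability.

RL state properness in words. They also assume a square-integrable score and import the conditions of Robins and Wang on the parameter estimate. Assumption (A3) is the standard formal reading of these requirements, and it allows a misspecified imputer (Kleijn and van der Vaart, 2012). Assumption (A4) is the conditional variance condition of Bayle et al., one of three conditions that RL assume.

**Two tacit conditions.** RL's Lemma 7 linearizes $\hat\mu_m$ around a center that their proof then treats as a population quantity. The result of Bayle et al. behind that lemma is centered at the random test error. RL also pass from limit laws to limits of moments. These two steps require:

- **(C) Centering.** $\sqrt n(\rho_1-\theta_n)\to0$ in probability when the rows are i.i.d. from $P_{\psi^*}$.
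- **(UI) Moments.** The sequence $n(\hat\mu_1-\theta_n)^2$ is uniformly integrable.

By Lemma 4, (C) says exactly that RL's linearization holds at the limit law with the population center. It follows, for instance, from $\operatorname{Var}r_n(S)=o(1/n)$. Neither condition can be omitted.

**Proposition 1 (Failure without the tacit conditions).** *There are two examples satisfying the internal null and all hypotheses listed in RL's Theorem 4, with $\varepsilon_n=0$, such that:*

*(a) in the first, (UI) holds, but the limiting size as $M\to\infty$ is $1-\Phi(z_\alpha/2)$, about $0.205$ at $\alpha=0.05$;*

*(b) in the second, (C) holds, but $n(\mathbb ET-\operatorname{Var}\hat\mu)\to-\infty$.*

To state the theorem, put
$$\kappa=\mathbb E[hs],\qquad \bar v=\mathbb E\operatorname{Var}(h\mid O),\qquad a=\operatorname{Var}\big(\mathbb E[h\mid O]+\kappa^\top D\big),\qquad b=\bar v+\kappa^\top V\kappa .$$
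As in RL, let $\sigma^2_{\rm obs}=\operatorname{Var}\mathbb E[\hat\mu_1\mid O_{1:n}]$ and $\sigma^2_{\rm draw}=\mathbb E\operatorname{Var}(\hat\mu_1\mid O_{1:n})$. The four parts below follow the full statement in their Appendix B.

**Theorem 2 (Bridge theorem).** *Assume (A1′), (A2)–(A4), (C) and the design of Section 3. Let $n\to\infty$.*

*(i) For fixed $M$, $\sqrt n(\hat\mu-\theta_n)\Rightarrow\mathcal N(0,\Sigma_M)$, where $\Sigma_M=a+b/M$ decreases to $\Sigma_\infty=a$. If $\kappa=0$, then $\Sigma_M=\sigma^2-(1-1/M)\bar v$. Under (UI), $\theta_n$ may be replaced by $\mu_n$.*

*Under the internal null, $\theta_n=0$, $\kappa=0$ and $|\mu_n|\le2L\varepsilon_n$, and the following hold for $M\ge2$.*

*(ii) For fixed $M$, $nT\Rightarrow T_M=\sigma^2+(1+1/M)\,\bar v\,\chi^2_{M-1}/(M-1)$. As $n\to\infty$ and then $M\to\infty$, $nT$ converges in probability to*
$$\Sigma_{\rm Rubin}=\Sigma_\infty+2\bar v .$$

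*(iii) For fixed $M$, $\mathbb ET_M-\Sigma_M=2\bar v$. Under (UI),*
$$n(\mathbb ET-\operatorname{Var}\hat\mu)\to2\bar v,\qquad n\sigma^2_{\rm draw}\to\bar v,\qquad n(\mathbb E\bar W-\sigma^2_{\rm obs})\to\bar v .$$

*(iv) For every fixed $M$, $\limsup_nP(t_{\rm CI}>t_{\alpha,\nu})\le\alpha$. Moreover,*
$$\lim_M\limsup_nP(t_{\rm CI}>t_{\alpha,\nu})=1-\Phi\Big(z_\alpha\sqrt{\Sigma_{\rm Rubin}/\Sigma_\infty}\Big)\le\alpha ,$$
*with equality exactly when $\bar v=0$. The limit is read as $0$ if $\Sigma_\infty=0$.*

With all imputations drawn at $\psi^*$, the variance in (i) can be written as
$$\Sigma_M=\operatorname{Var}\Big(M^{-1}\sum_m h(W_{1m})+\kappa^\top D(A_1)\Big)+\kappa^\top V\kappa/M .$$
This is the Robins–Wang sandwich together with the parameter-draw term that proper imputation adds. The bound on $\mu_n$ gives RL's implication from (N2), that is $\sqrt n\varepsilon_n\to0$, to $\sqrt n\mu_n\to0$.

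**Proof sketch.** With the parameter frozen at $\psi^*$, one variance computation linearizes $\hat\mu_m$ and gives $n\bar W\to\sigma^2$. Moving the parameter by $t_m/\sqrt n$ shifts the limit by $\kappa^\top t_m$. Integrating over the posterior yields a normal limit with a shared component of variance $a$ and independent components of variance $b$. Under the null, exchanging $Y$ and $U$ negates $h$ and fixes $s$, so $\kappa=0$. The size bound then follows from $\Sigma_M\le\sigma^2\le T_M$. Appendix A gives the complete proof.

**Corollary 3 (Strict conservatism).** *Under the hypotheses of Theorem 2 and the internal null, $\Sigma_{\rm Rubin}\ge3\Sigma_\infty$. The many-imputation size is therefore at most $1-\Phi(\sqrt3z_\alpha)$, about $0.0022$ at $\alpha=0.05$, and the equality case in (iv) cannot occur.*

**Scope.** Without (C) or (UI), the normal limit in (i) still holds when centered at the average test error $M^{-1}\sum_m\rho_m$ (Lemma 5). Like the original, Theorem 2 concerns per-query imputation and assumes $\sigma^2>0$ and $\varepsilon_n\to0$. We do not verify its hypotheses for any particular forest, chained-equation sampler or nearest-neighbor placebo.

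## 5 Discussion and Conclusion

The bridge theorem reduces to a calculation with equicorrelated normal variables. The learner has to be analyzed at only one value of the imputation parameter, because the likelihood ratio accounts for nearby values, including their effect on training. This is why no smoothness of the fitted models is needed. Stability of the centered loss, however, does not control fluctuations of the test error. A calibration argument for a particular learner must therefore check (C) as well as (A4).

# Appendices

## A Bridge Theorem: Proof of Theorem 2

### A.1 Notation and Setup

We use two textbook facts (van der Vaart, 1998, Theorem 7.2 and Example 6.7).

**(F1) Local asymptotic normality.** Let the densities $p_\psi$ be differentiable in quadratic mean at $\psi^*$ with score $s$. Then $\mathbb Es=0$ and $I=\mathbb E[ss^\top]$ is finite. For i.i.d. $W_i\sim P_{\psi^*}$ and $t_n\to t$,
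$$\sum_{i\le n}\log\frac{p_{\psi^*+t_n/\sqrt n}}{p_{\psi^*}}(W_i)=n^{-1/2}\sum_{i\le n}t^\top s(W_i)-\tfrac12t^\top It+o_P(1).$$

**(F2) Le Cam's third lemma.** Suppose that, under $P_n$, the pair $(X_n,\log dQ_n/dP_n)$ converges to a jointly normal $(X,\Lambda)$ with $\mathbb E\Lambda=-\frac12\operatorname{Var}\Lambda$. Then $X_n\Rightarrow X+\operatorname{Cov}(X,\Lambda)$ under $Q_n$.

Since $KM\varepsilon_n\to0$, we may take the placebos to be exact when proving convergence in distribution.

For $t=(t_1,\dots,t_M)$, let $Q_t$ be the law of the run in which each $\psi_m$ is replaced by the constant $\psi^*+t_m/\sqrt n$, or by $\psi^*$ if that constant lies outside the parameter space. The observed data have the same law under every $Q_t$, and the vectors $(W_{i1},\dots,W_{iM})$, $i\le n$, are i.i.d.

Let $\Xi_n$ have coordinates $\Xi_{nm}=\sqrt n(\hat\mu_m-c_m)$. Lemmas 4 and 5 hold with $c_m=\rho_m$ under (A1′) and (A2)–(A4). They hold with $c_m=\theta_n$ if (C) is added.

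### A.2 Within-Imputation Linearity

**Lemma 4.** *Under $Q_0$, $\Xi_{nm}=n^{-1/2}\sum_ih(W_{im})+o_P(1)$ and $n\bar W\to\sigma^2$ in probability.*

*Proof.* By (A1′) and (A2), $h$ is bounded and centered. With (A4), bounded convergence gives
$$\delta_n:=\mathbb E\operatorname{Var}\big(h_n(W;S)-h(W)\mid S\big)\to0 .$$
Fix a fold and put $e_i=d_{im}-r_n(S_{km})-h(W_{im})$ for $i\in F_{km}$. Given the partition and $S_{km}$, these variables are i.i.d. and centered. Hence
$$\mathbb E\Big[\Big(n^{-1/2}\sum_{i\in F_{km}}e_i\Big)^2\Big]=\mathbb E\Big[n^{-1}\sum_{i\in F_{km}}e_i^2\Big]=\delta_n/K\to0 .$$
Summing over the $K$ folds gives the expansion with $c_m=\rho_m$. Condition (C) replaces $\rho_m$ by $\theta_n$.

The sample standard deviation is a seminorm that vanishes on constants. Its values on $(d_{im})_{i\in F_{km}}$ and on $(h(W_{im}))_{i\in F_{km}}$ thus differ by at most its value on $(e_i)$, which is $o_P(1)$. Its value on $(h(W_{im}))_{i\in F_{km}}$ tends to $\sigma$ by the law of large numbers. ∎

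### A.3 The Joint Limit across Imputations

**Lemma 5.** *For the actual procedure,*
$$(\Xi_n,\ n\bar W)\Rightarrow\big((\xi_0+\xi_m)_{m\le M},\ \sigma^2\big), \tag{2}$$
*where $\xi_0\sim\mathcal N(0,a)$ and $\xi_1,\dots,\xi_M\sim\mathcal N(0,b)$ are independent.*

*Proof. Step 1 (Move the parameter).* Fix $t$. The laws $Q_t$ and $Q_0$ differ only in how the $\hat X_{im}$ are drawn. Applying (F1) to each imputation gives, under $Q_0$,
$$\log\frac{dQ_t}{dQ_0}=\sum_m\Big\{n^{-1/2}\sum_it_m^\top s(W_{im})-\tfrac12t_m^\top It_m\Big\}+o_P(1).$$
For bounded $f$, $\mathbb E[f(O)s]$ is the derivative at $\psi^*$ of the constant $\mathbb E_\psi f(O)$. Thus $\mathbb E[s\mid O]=0$. Since $W_{i1},\dots,W_{iM}$ are independent given $O_i$, the score $s(W_{im})$ is uncorrelated with $D(A_i)$, and with $h(W_{il})$ and $s(W_{il})$ for $l\ne m$. Its covariance with $h(W_{im})$ is $\kappa$.

Lemma 4, the central limit theorem and (F2) now give
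$$(\Xi_n,\ n\bar W,\ G_n)\Rightarrow\big((H_m+\kappa^\top t_m)_m,\ \sigma^2,\ G\big)\quad\text{under }Q_t . \tag{3}$$
Here $((H_m)_m,G)$ is centered normal, with the covariance that $((h(W_{1m}))_m,D(A_1))$ has under $Q_0$.

*Step 2 (Average over the posterior).* Let $\varphi$ be the $\mathcal N(0,V)$ density, and let $f$ be continuous with $0\le f\le1$. Given the data and the draws $\sqrt n(\psi_m-\psi^*)=t_m$, the rest of the run has the same conditional law as under $Q_t$. By (A3) and Fubini's theorem,
$$\mathbb Ef(\Xi_n,n\bar W)=\int\mathbb E_{Q_t}\Big[f(\Xi_n,n\bar W)\prod_m\varphi(t_m-G_n)\Big]dt+o(1).$$
Because $\varphi$ is bounded and continuous, (3) gives convergence of the integrand at each $t$. By Fatou's lemma,
$$\begin{aligned}\liminf_n\mathbb Ef(\Xi_n,n\bar W)&\ge\int\mathbb E\Big[f\big((H_m+\kappa^\top t_m)_m,\sigma^2\big)\prod_m\varphi(t_m-G)\Big]dt\\&=\mathbb Ef\big((H_m+\kappa^\top G+\kappa^\top\zeta_m)_m,\sigma^2\big),\end{aligned}$$
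where the $\zeta_m\sim\mathcal N(0,V)$ are independent of each other and of $(H,G)$. The same inequality for $1-f$ gives convergence in distribution.

*Step 3 (Identify the covariance).* Under $Q_0$, write
$$h(W_{1m})+\kappa^\top D(A_1)=\big\{\mathbb E[h\mid O_1]+\kappa^\top D(A_1)\big\}+\big\{h(W_{1m})-\mathbb E[h\mid O_1]\big\}.$$
The first term is common to all $m$ and has variance $a$. The second terms have variance $\bar v$ and are uncorrelated with the first and with each other. Adding $\kappa^\top\zeta_m$ raises their variance to $b$. This is the covariance in (2). ∎

### A.4 Symmetry under the Internal Null

**Lemma 6.** *Under the internal null, exchanging $Y$ and $U$ negates $h$. Moreover, $\theta_n=0$, $\kappa=0$ and $|\mu_n|\le2L\varepsilon_n$.*

*Proof.* Let $w^\circ$ be $w$ with $y$ and $u$ exchanged. Let $S^\circ$ make this exchange in every row and also exchange the two seeds. Then
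$$h_n(w^\circ;S^\circ)=-h_n(w;S).$$
Under the null, $Y$ and $U$ are i.i.d. given $(A,\hat X,Z)$, so both exchanges preserve the law. Hence $\theta_n=0$ and $\bar h_n(w^\circ)=-\bar h_n(w)$. The limit $h$ inherits this property. The score involves neither $Y$ nor $U$, so $\kappa=\mathbb E[hs]=0$.

In the actual procedure the imputer sees only $A_{1:n}$. Exchanging the column $Y$ with one fold's exact placebo column therefore preserves the joint law, and it negates that fold's mean loss difference. Each fold mean thus has expectation zero. It lies in $[-L,L]$, so an inexact placebo changes its expectation by at most $2L\varepsilon_n$. ∎

### A.5 The Bridge

*Proof of Theorem 2.* Take $c_m=\theta_n$. Averaging the coordinates in (2) gives the normal limit in (i). For $M\ge2$, the joint law of the mean and variance of a normal sample gives
$$\big(\sqrt n(\hat\mu-\theta_n),\ nT\big)\Rightarrow\Big(\sqrt{a+b/M}\,N,\ \ \sigma^2+\Big(1+\frac1M\Big)\frac{b\,\chi^2_{M-1}}{M-1}\Big), \tag{4}$$
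where $N$ is standard normal and independent of $\chi^2_{M-1}$.

*Variances.* If $\kappa=0$, then $b=\bar v$, and the law of total variance gives $a=\sigma^2-\bar v$. By Lemma 6 this is the case under the null. The second coordinate of (4) is then $T_M$, and
$$T_M\xrightarrow{P}\sigma^2+b=a+2\bar v\quad(M\to\infty),\qquad \mathbb ET_M-\Sigma_M=\sigma^2+b-a=2\bar v .$$
This proves (ii) and the first claim of (iii).

*Moments.* The coordinates of $\Xi_n$ are identically distributed. Under (UI), every polynomial of degree at most two in them is therefore uniformly integrable. Also, $n\bar W$ is bounded. So (2) yields
$$\sqrt n(\mu_n-\theta_n)\to0,\qquad n\mathbb E\bar W\to\sigma^2,\qquad n\operatorname{Var}\hat\mu\to\Sigma_M,$$
$$n\sigma^2_{\rm obs}=n\operatorname{Cov}(\hat\mu_1,\hat\mu_2)\to a,\qquad n\sigma^2_{\rm draw}=n\mathbb EB\to b .$$
This completes (i) and (iii).

*Size.* Under the null, (4) gives $t_{\rm CI}\Rightarrow\tau_M:=N\sqrt{\Sigma_M/T_M}$. Since $\Sigma_M\le\sigma^2\le T_M$ and $t_{\alpha,\nu}\ge z_\alpha>0$,
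$$\limsup_nP(t_{\rm CI}>t_{\alpha,\nu})\le P(\tau_M\ge z_\alpha)\le P(N\ge z_\alpha)=\alpha .$$
For the exact limit, note that $T/\bar W=O_P(1)$. By (1), $\nu\ge(M-1)/2$ with probability tending to one. The limit superior therefore lies between $P(\tau_M>t_{\alpha,(M-1)/2})$ and $P(\tau_M\ge z_\alpha)$. As $M\to\infty$, we have $t_{\alpha,(M-1)/2}\to z_\alpha$ and $\tau_M\Rightarrow\mathcal N(0,a/(\sigma^2+b))$. Both bounds thus tend to
$$1-\Phi\Big(z_\alpha\sqrt{(\sigma^2+b)/a}\Big), \tag{5}$$
which proves (iv). ∎

*Remark 1 (Where stability is imposed).* RL impose (A1′) and (A4) on an imputed dataset regarded as i.i.d. Suppose this is read as sampling from $P_{\psi_m}$ rather than $P_{\psi^*}$, and let $\delta_n(\psi)$ be $\delta_n$ computed under $P_\psi$. Then $\delta_n(\psi_m)\to0$ in probability. By tightness, $\delta_n(\tilde\psi_n)\to0$ along some deterministic sequence $\tilde\psi_n=\psi^*+O(n^{-1/2})$. Samples from $P_{\tilde\psi_n}$ and $P_{\psi^*}$ are mutually contiguous by (F1), the one-row laws converge in total variation, and $h_n-h$ is bounded. Hence $\delta_n(\psi^*)\to0$, and $\bar h_n\to h$ in $L^2$ by Jensen's inequality. These limits suffice for Lemmas 4 and 6, so either reading is covered.

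*Remark 2 (Learner drift).* RL split the sensitivity to $\psi$ into a score term and a training term. Under $Q_t$ both the training rows and the held-out rows are perturbed, and the entire shift in (3) is $\kappa^\top t_m$. Under (C), training thus contributes nothing further to the limit, whether or not the null holds.

## B Proofs of Proposition 1 and Corollary 3

### B.1 Proof of Proposition 1 (Failure without the Tacit Conditions)

Let $(X_1,X_2)$ be standard bivariate normal. Let $X_1$ be always observed, and let $X_2$ be missing completely at random and imputed by Bayesian linear regression. Let $Z=X_1$, and let $Y$ be uniform on $[0,1]$ and independent of $(X,R)$. The internal null holds, and exact placebos are independent uniforms.

Take $K=10$, the loss $\ell(z,g)=\min\{(z-g)^2,4\}$, and the learner
$$g_S(x,y)=x_1+\sqrt{y+f(y_S)} .$$
Here $y_S$ is the training column of the second input, and $f$ takes values in $[0,3]$. Then
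$$h_n(w;S)=u-y+f(u_S)-f(y_S).$$

The centered loss difference is $u-y$ for every $S$ and every $\psi$. The loss stability coefficient and the conditional variance of Bayle et al. are therefore zero, and the influence function is the fixed bounded function $u-y$. This gives RL's (A1′) and (A4) in full, with $\sigma^2=2\omega$, where $\omega=\operatorname{Var}Y$. The loss is bounded and Lipschitz, the imputer is smooth, and the split conditions concern only forests. The placebo law and the population learners do not depend on $\psi$. Thus RL's Assumption 2, (N1) and (N2) hold as well.

*(a)* Let $f$ be three times the sample mean. Then
$$\hat\mu_m=\bar U_m+3\tilde U_m-4\bar Y,$$
where $\bar U_m$ averages the $n$ held-out placebos and $\tilde U_m$ averages the $9n$ training placebos. These are independent averages of bounded variables. Hence (UI) holds, and (2) holds with $c_m=0$ and with $a$ and $b$ replaced by
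$$16\omega\qquad\text{and}\qquad\omega+9\omega/9=2\omega .$$
The derivation of (5) uses only (2). The limiting size is therefore $1-\Phi\big(z_\alpha\sqrt{4\omega/(16\omega)}\big)=1-\Phi(z_\alpha/2)$.

*(b)* Let $f$ indicate that some entry is at most $n^{-3/2}$, and put $p=n^{-1/2}$. Now $\hat\mu_m=\bar U_m-\bar Y+\rho_m$. Since $P(\rho_m\ne0)=O(p)$, condition (C) holds.

Consider the $Y_i$ and the training placebos of imputations 1 and 2. Outside an event of probability $O(p^2)$, at most one of them is below the threshold, and there are three cases:

- With probability $p+O(p^2)$ it is some $Y_i$, and then $\rho_1=\rho_2=-0.9$.
- With probability $9p+O(p^2)$ it is a placebo of imputation 1, and then $\rho_1=0.1$ and $\rho_2=0$.
- Otherwise $\rho_1=0$.

Since $\bar U_m-\bar Y$ has $L^2$ norm $O(p)$, it follows that
$$\mathbb E\hat\mu_1^2=0.9p+o(p),\qquad\mathbb E\hat\mu_1\hat\mu_2=0.81p+o(p).$$
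The $\hat\mu_m$ are exchangeable and centered, and $\mathbb E\bar W=O(1/n)$. Therefore
$$\mathbb ET-\operatorname{Var}\hat\mu=\mathbb E\bar W+\mathbb E\hat\mu_1^2-2\mathbb E\hat\mu_1\hat\mu_2=-0.72\,n^{-1/2}+o(n^{-1/2}).\qquad∎$$

### B.2 Proof of Corollary 3 (Strict Conservatism)

Let $e_Y=\mathbb E[h\mid A,Z,Y]$ and $e_U=\mathbb E[h\mid A,Z,U]$. By Lemma 6, $\mathbb E[h\mid A,Z]=0$ and $\mathbb Ee_U^2=\mathbb Ee_Y^2=\Sigma_\infty$. Given $(A,Z)$, the variables $e_Y$ and $e_U$ are independent and centered, so they are orthogonal. Hence
$$0\le\mathbb E(h-e_Y-e_U)^2=\sigma^2-2\Sigma_\infty=\bar v-\Sigma_\infty .$$
Thus $\Sigma_{\rm Rubin}=\Sigma_\infty+2\bar v\ge3\Sigma_\infty$, and Theorem 2(iv) gives the size bound. ∎
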